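\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cF}{\mathfrak{F}}

\title{Beyond SEEDS: Optimal Strong Convergence Rates\\ for Sampling from Diffusion SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic sampling from a diffusion model means solving a reverse-time SDE whose drift contains a network. Its cost is the number $n$ of function evaluations (NFEs). The main theorem of Gonzalez et al.\ gives strong error $O(1/n)$ for their solver SEEDS-1 when the network is Lipschitz. Order $3/2$ has since been proved for Runge--Kutta solvers, under bounds on higher derivatives. We determine the best possible rates. Under the Lipschitz hypothesis alone, the worst-case error of the best solver is of order $n^{-7/6}$ in dimension $d=1$, $n^{-1}(\log n)^{-1/2}$ for $d=2$, and $n^{-1}$ for $d\ge3$. In every dimension, a randomized solver with two NFEs per step has error $o(1/n)$ for each Lipschitz network, and for $d\ge3$ the little-$o$ cannot be replaced by any fixed rate. If the network is an exact Lipschitz score, the same solver has error $O(\sqrt d\,n^{-3/2})$, with no assumption on higher derivatives. We also find the optimal rate for every smoothness $\nu\ge1$; for $d\ge3$ it is $n^{-(1+\nu)/2}$. Our solvers are derivative-free and training-free. Our lower bounds hold for all adaptive randomized solvers, even those that know the whole Brownian path.
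\end{abstract}

\section{Introduction}

Diffusion Probabilistic Models (DPMs) \cite{ho,song} generate data by solving a reverse-time stochastic differential equation (SDE). Almost all of the computation goes into evaluating a trained network, so solvers are compared by their error at a given number of function evaluations (NFEs). Gonzalez et al.\ \cite{seeds} introduced the exponential solvers SEEDS. Their main result \cite[Thm.~4.1]{seeds} bounds the root-mean-square distance between the path of SEEDS-1 and the exact path by $Ch$, where $h$ is the step size and the network is Lipschitz. Later works reach strong order $3/2$ with stochastic Runge--Kutta methods of the type found in \cite{rossler}, for DPMs \cite{pfarr} and for related samplers \cite{yang,lin}. They pay for it with conditions on higher derivatives of the drift. These results do not say whether $O(h)$ can be beaten under the original hypothesis, or what the best rate is at a given smoothness.

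We answer both questions with two solvers, Randomized SEEDS (R-SEEDS) and Cached SEEDS (C-SEEDS). They rest on four building blocks: (1) a clock in which the noise is a standard Brownian motion; (2) a pair of coupled Gaussian nodes, giving a quadrature that is unbiased for every integrand and exact for affine ones; (3) an interpolant of the network that is built only where the trajectory goes; (4) a random correction that turns the interpolation error into a martingale.

Our contributions are the following. (a) Under the hypothesis of \cite{seeds}, in the same norm and in every dimension, R-SEEDS improves $O(h)$ to $o(h)$. It has order $5/4$ for ReLU networks and order $3/2$ when the Jacobian is Lipschitz (Theorem~\ref{th:r}). (b) For an exact score that is only assumed Lipschitz, its error is $O(\sqrt d\,h^{3/2})$, and this bound is stable under $L^2$ score error (Theorem~\ref{th:score}). (c) Still under the hypothesis of \cite{seeds}, C-SEEDS beats order one uniformly over all networks when $d\le2$. In every dimension its order grows without bound with the smoothness (Theorem~\ref{th:c}). (d) The rates of C-SEEDS are optimal for every dimension and every smoothness, and the little-$o$ in (a) is optimal for $d\ge3$ (Theorem~\ref{th:low}).

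We work in the variance-preserving (VP) setting, in which the theorem of \cite{seeds} is stated.

\section{Background on Diffusion SDEs and Their Solvers}

\paragraph{The reverse SDE.} Fix $\beta_d,\beta_m>0$ and set
\[
\sigma_t^2=e^{\beta_dt^2/2+\beta_mt}-1,\qquad \alpha_t=(1+\sigma_t^2)^{-1/2},\qquad \bar\sigma_t=\alpha_t\sigma_t,\qquad \lambda_t=-\log\sigma_t .
\]
Given a noise prediction network $F$, sampling consists in solving, backwards in time,
\begin{equation}\label{eq:rsde}
\dd\x_t=\big[f(t)\x_t+g^2(t)\bar\sigma_t^{-1}F(\x_t,t)\big]\dd t+g(t)\,\dd\bar\omega_t,\qquad f=\frac{\dd\log\alpha_t}{\dd t},\quad g^2=\alpha_t^2\frac{\dd[\sigma_t^2]}{\dd t}.
\end{equation}
Unless stated otherwise, $\x_1\sim\mathcal N(0,I_d)$ is independent of the noise. A grid $1=t_0>\dots>t_M=\varepsilon$ has step size $h=\max_k(\lambda_{t_{k+1}}-\lambda_{t_k})$. As in \cite[App.~C]{seeds}, the end time $\varepsilon>0$ is fixed, since $h$ would be infinite for $\varepsilon=0$. If $p_t$ is the density of $\alpha_t\x_0+\bar\sigma_t\xi$, with $\x_0\sim p_{\rm data}$ and $\xi\sim\mathcal N(0,I_d)$ independent, the \emph{exact} predictor is $F^*=-\bar\sigma_t\nabla\log p_t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, and $\|\cdot\|=\|\cdot\|_2$.

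\paragraph{Regularity of the network.} The hypothesis on the network in \cite[Assumption~C.1]{seeds} is the following.

\begin{assumption}\label{ass}
For all $x,x'\in\R^d$ and $s,t\in[\varepsilon,1]$,
\begin{gather*}
|F(x,t)-F(x',t)|\le L|x-x'|,\qquad |F(x,t)|\le L(1+|x|),\\
|F(x,t)-F(x,s)|\le L(1+|x|)|t-s|.
\end{gather*}
\end{assumption}

Write $\nu\ge1$ as $\nu=r+\gamma$, with $r$ an integer and $\gamma\in(0,1]$. For a function of $d+1$ variables on a set $D$, let $|\cdot|_{\nu,D}$ be the sum of the sup norms of its derivatives of order at most $r$ and of the $\gamma$-H\"older seminorms of those of order $r$. Let $\cF^1(L)$ be the set of networks satisfying Assumption~\ref{ass}. For $\nu>1$, let $\cF^\nu(L)$ consist of those that also satisfy
\[
|F|_{\nu,\{|x|\le R\}\times[\varepsilon,1]}\le L(1+R)^{r+1}\qquad\text{for all }R\ge1 .
\]

\paragraph{Cost.} An \emph{$n$-NFE solver} receives $\x_1$, the driving Brownian path and an independent random seed. It evaluates $F$ at no more than $n$ points, each chosen measurably from its input and the earlier answers. It returns an approximation $\tilde\x$ that is a measurable function of these data. Only NFEs are counted, because in DPMs the sampler generates the noise itself.

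\section{Raising the Strong Order of Diffusion SDE Solvers}

Our constructions follow three principles:
\begin{enumerate}
\item Brownian clock: remove the linear part and normalize the noise.
\item Coupled Gaussian nodes: cancel the affine part of the drift without creating a bias.
\item Cached interpolation: never pay twice for the same region of space-time, and correct the remaining error at random times.
\end{enumerate}

\paragraph{Brownian clock.} Put $u=\sigma_1^2-\sigma_t^2$, which runs over $[0,T]$ with $T=\sigma_1^2-\sigma_\varepsilon^2$. Define
\[
Y_u=\x_t/\alpha_t,\qquad b(u,y)=-\sigma_t^{-1}F(\alpha_ty,t).
\]
One evaluation of $b$ is one NFE. The first claim below is the variation-of-parameters formula of \cite[Prop.~3.1]{seeds} in this clock.

\begin{proposition}\label{pr:clock}
There is a standard Brownian motion $W$ such that \eqref{eq:rsde} is equivalent to
\begin{equation}\label{eq:Y}
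Y_u=Y_0+\int_0^ub(s,Y_s)\,\dd s+W_u .
\end{equation}
If $F$ is $L$-Lipschitz in $x$, then $b$ is $K$-Lipschitz in $y$. If $F$ satisfies Assumption~\ref{ass}, then $b$ satisfies the same three inequalities with constant $K$. Here $K/L$ depends only on $\varepsilon$ and the schedule. Moreover, with $C$ depending also on $d$ and $\nu$:
\begin{enumerate}
\item if $F\in\cF^\nu(L)$, then $|b|_{\nu,[0,T]\times\{|y|\le R\}}\le CL(1+R)^{2r+2}$ for all $R\ge1$;
\item if $|b|_{\nu,[0,T]\times\R^d}\le a$, then $F\in\cF^\nu(Ca)$.
\end{enumerate}
\end{proposition}

Our solvers compute an approximation $Z$ of $Y$ and return $\tilde\x_t=\alpha_tZ_u$. Since $\alpha_1\le\alpha_t\le1$, the errors in the two sets of variables are comparable.

\paragraph{Coupled Gaussian nodes.} Let $u_k$ correspond to $t_k$, and put $I_k=[u_k,u_{k+1})$ and $\Delta_k=u_{k+1}-u_k$. On $I_k$ a solver has to estimate averages of the form
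\[
\bar Q_k\phi=\frac1{\Delta_k}\int_0^{\Delta_k}\phi(s,W_{u_k+s}-W_{u_k})\,\dd s .
\]
There are independent standard Gaussian vectors $\xi,\xi'$ such that
\begin{equation}\label{eq:xi}
\frac1{\Delta_k}\int_{I_k}(W_s-W_{u_k})\,\dd s=\sqrt{\Delta_k/3}\;\xi,\qquad W_{u_{k+1}}-W_{u_k}=\tfrac12\sqrt{\Delta_k}\,(\sqrt3\,\xi+\xi').
\end{equation}
At each step draw, independently of everything else, $U$ uniform on $[0,1]$ and $\zeta\sim\mathcal N(0,I_d)$. Set $w_2=1/\sqrt3$, $w_1=1-w_2$, $p=(\sqrt3-\frac32)U$, $q=(w_1^3U-p^2)^{1/2}$, and
\begin{equation}\label{eq:nodes}
\begin{aligned}
\tau_1&=w_1U\Delta_k,& A_1&=\sqrt{\Delta_k}\,(p\xi+q\zeta)/w_1,\\
\tau_2&=(1-w_2U)\Delta_k,\quad& A_2&=\sqrt{\Delta_k}\,((w_2-p)\xi-q\zeta)/w_2 .
\end{aligned}
\end{equation}

\begin{proposition}\label{pr:nodes}
The rule $Q_k\phi=w_1\phi(\tau_1,A_1)+w_2\phi(\tau_2,A_2)$ is well defined and has two properties.
\begin{enumerate}
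\item $\E Q_k\phi=\E\bar Q_k\phi$ for every Borel $\phi$ that is nonnegative or satisfies $\E\bar Q_k|\phi|<\infty$.
\item $Q_k\phi=\bar Q_k\phi$ whenever $\phi(s,v)=a+Jv$ for a vector $a$ and a matrix $J$.
\end{enumerate}
\end{proposition}

Randomized midpoint rules \cite{kruse,shen} have the first property, and Runge--Kutta or splitting rules that use the time average of $W$ \cite{rossler,foster} have the second. Asking for both follows the idea of stochastic quadrature formulas \cite{haber}. Together they make the local error centered and as small as the deviation of the drift from an affine map.

\paragraph{Cached interpolation.} Let $\delta=T/N$ for a large integer $N$. Cut $[0,T)$ into \emph{slabs} of length $\delta$, and $\R^d$ into the cubes of the lattice $\delta\mathbb Z^d$. The product of a slab and a cube is a \emph{cell}. Fix $\binom{d+1+r}{r}$ points of $(0,1)^{d+1}$ that are unisolvent for polynomials of total degree at most $r$. On each cell, let $\tilde b$ be the polynomial interpolating $b$ at the rescaled copy of these points. It is computed the first time the cell is needed, and then stored. We will show that a trajectory meets $O(1/m(\delta))$ cells with high probability, where
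\begin{equation}\label{eq:m}
m(\delta)=\begin{cases}\delta^{3/2},&d=1,\\ \delta^2\log(1/\delta),&d=2,\\ \delta^2,&d\ge3.\end{cases}
\end{equation}
We spend a comparable number of NFEs on a Monte Carlo estimate of the integral of $b-\tilde b$. Interpolation followed by such a correction is due to Bakhvalov \cite{bakhvalov} for integrals, and was used for ODEs by Heinrich and Milla \cite{heinrich}.

\section{Randomized and Cached SEEDS}

\paragraph{R-SEEDS.} Algorithm~\ref{alg:r} uses $2M+1$ NFEs, and the two evaluations of a step can run in one batch. Between grid points we set $Z_u=Z_k+(u-u_k)G_k+W_u-W_{u_k}$. We consider the errors
\[
\mathcal E_h=\Big\|\max_k|\tilde\x_{t_k}-\x_{t_k}|\Big\|,\qquad \mathcal E_h^\infty=\Big\|\sup_{\varepsilon\le t\le1}|\tilde\x_t-\x_t|\Big\|.
\]
The theorem of \cite{seeds} states that $\mathcal E^\infty_h=O(h)$ for SEEDS-1. In the next two theorems, $C$ and $h_0>0$ depend only on $L$, $\varepsilon$ and the schedule, and the grid is arbitrary with $h\le h_0$. All proofs are in the appendices.

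\begin{algorithm}[t]
\caption{R-SEEDS}\label{alg:r}
\begin{algorithmic}
\State $Z_0\gets\x_1/\alpha_1$, \quad $G_{-1}\gets b(0,Z_0)$
\For{$k=0$ \textbf{to} $M-1$}
\State Form $W_{u_{k+1}}-W_{u_k}$ and $(\tau_1,A_1),(\tau_2,A_2)$ by \eqref{eq:xi} and \eqref{eq:nodes}
\State $G_k\gets\sum_{i=1}^2w_i\,b(u_k+\tau_i,\;Z_k+\tau_iG_{k-1}+A_i)$
\State $Z_{k+1}\gets Z_k+\Delta_kG_k+W_{u_{k+1}}-W_{u_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:r}
Under Assumption~\ref{ass}, R-SEEDS satisfies $\mathcal E_h^\infty\le C\sqrt d\,h$ and
\[
\mathcal E_h^\infty=o(h)\qquad\text{as }h\to0 .
\]
In addition:
\begin{enumerate}
\item Suppose there is $N_0$ such that each $F(\cdot,t)$ is affine on every component of the complement of a union of $N_0$ hyperplanes, as for a ReLU network. Then $\mathcal E_h^\infty=O(h^{5/4})$.
\item Suppose $|\nabla_xF(x,t)-\nabla_xF(x',t)|_{\rm op}\le L|x-x'|^\gamma$ with $\gamma\in(0,1]$. Then
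\[
\mathcal E_h\le C\,d^{(1+\gamma)/2}\,h^{1+\gamma/2}.
\]
This also bounds $\mathcal E^\infty_h$ after adding $C\sqrt{d\log(1/h)}\,h^{3/2}$.
\end{enumerate}
\end{theorem}

A network is trained to approximate $F^*$, and the structure of $F^*$ can take the place of smoothness.

\begin{theorem}\label{th:score}
Let $p_{\rm data}$ be any distribution whose exact predictor $F^*$ is $L$-Lipschitz in $x$ for $t\in[\varepsilon,1]$. Let $\x$ solve \eqref{eq:rsde} with $F^*$, from any square-integrable $\x_1$ independent of the noise. Run R-SEEDS from $\x_1$ with a Borel network $F$ that is $L$-Lipschitz in $x$, and put $e_{\rm sc}=\sup_t\|F(\x_t,t)-F^*(\x_t,t)\|$. Then
\[
\mathcal E_h\le C\big(\sqrt d\,h^{3/2}+e_{\rm sc}\big),\qquad \mathcal E^\infty_h\le C\big(\sqrt{d\log(1/h)}\,h^{3/2}+e_{\rm sc}\big).
\]
\end{theorem}

When $\x_1\sim p_1$, the quantity $e_{\rm sc}$ is the usual $L^2(p_t)$ error of the network, maximized over $t$. When $F=F^*$, accuracy $\mathcal E_h\le\eta\le1$ costs $O(d^{1/3}\eta^{-2/3})$ NFEs.

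\paragraph{C-SEEDS.} Put $M=\lceil1/m(\delta)\rceil$, $\Delta=T/M$ and $u_k=k\Delta$. Divide each $I_k$ into $\lceil\Delta\delta^{-2\nu}\rceil$ equal substeps, and let $\kappa(s)$ be the left end of the substep containing $s$. Algorithm~\ref{alg:c} takes Euler substeps with the stored interpolant, and makes one correction per step. Its rate is
\begin{equation}\label{eq:rate}
R_n=\begin{cases}n^{-1/2-2\nu/3},&d=1,\\ n^{-(1+\nu)/2}(\log n)^{-\nu/2},&d=2,\\ n^{-(1+\nu)/2},&d\ge3.\end{cases}
\end{equation}
Note that $R_n\asymp\delta^\nu\sqrt{m(\delta)}$ whenever $m(\delta)\asymp1/n$.

\begin{algorithm}[t]
\caption{C-SEEDS with budget $n$ and mesh $\delta$}\label{alg:c}
\begin{algorithmic}
\State $Z_0\gets\x_1/\alpha_1$. If an $(n+1)$-th NFE is ever needed, stop and return the zero path.
\For{$k=0$ \textbf{to} $M-1$}
\State $Z_u\gets Z_{u_k}+\int_{u_k}^u\tilde b(\kappa(s),Z_{\kappa(s)})\,\dd s+W_u-W_{u_k}$ for $u\in I_k$
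\State Draw $\tau_k$ uniformly on $I_k$, independently of everything else
\State $Z_{u_{k+1}}\gets Z_{u_{k+1}-}+\Delta\big[b(\tau_k,Z_{\tau_k})-\tilde b(\kappa(\tau_k),Z_{\kappa(\tau_k)})\big]$
\EndFor
\end{algorithmic}
\end{algorithm}

In the next two theorems, the constants $c,C,n_0>0$ may also depend on $d$ and $\nu$.

\begin{theorem}\label{th:c}
Let $d\ge1$, $\nu\ge1$ and $L>0$. For each $n\ge n_0$ there is a mesh $\delta$, with $m(\delta)\asymp1/n$, for which C-SEEDS is an $n$-NFE solver satisfying
\[
\sup_{F\in\cF^\nu(L)}\Big\|\sup_{\varepsilon\le t\le1}|\tilde\x_t-\x_t|\Big\|\le CR_n .
\]
In particular, under Assumption~\ref{ass} alone, the error is $O(n^{-7/6})$ for $d=1$ and $O(n^{-1}(\log n)^{-1/2})$ for $d=2$.
\end{theorem}

\paragraph{Optimality.} No solver does better, even at the end time alone.

\begin{theorem}\label{th:low}
Let $d\ge1$, $\nu\ge1$ and $L>0$.
\begin{enumerate}
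\item For $n\ge n_0$, every $n$-NFE solver satisfies $\sup_{F\in\cF^\nu(L)}\|\tilde\x_\varepsilon-\x_\varepsilon\|\ge cR_n$.
\item For every sequence of $n$-NFE solvers $\tilde\x^{(n)}$ and every positive sequence $\omega_n\to0$, there is a single $F\in\cF^\nu(L)$ such that
\[
\limsup_{n\to\infty}\frac{\|\tilde\x^{(n)}_\varepsilon-\x_\varepsilon\|}{\omega_nR_n}=\infty .
\]
\end{enumerate}
\end{theorem}

For $d\ge3$ and $\nu=1$, the second part shows that the $o(h)$ of Theorem~\ref{th:r} cannot be made quantitative under Assumption~\ref{ass}. For $1<\nu\le2$, the networks built in the proof have a globally H\"older Jacobian. Hence the order $1+\gamma/2$ in Theorem~\ref{th:r} is also optimal when $d\ge3$.

\paragraph{Comparison with earlier solvers.} Table~\ref{tab} lists the closest strong error bounds known to us. Pfarr, Timofte and Werner \cite{pfarr} prove order $3/2$ for DPMs, assuming that the relevant It\^o--Taylor coefficients are Lipschitz. These coefficients involve second derivatives of the network. For Langevin dynamics, Yang and Wang \cite{yang} obtain $O(d^{3/2}h^{3/2})$ with two evaluations per step, when the drift has a Lipschitz second derivative. With the same cost per step, Theorem~\ref{th:r} needs one derivative fewer and Theorem~\ref{th:score} needs two fewer, and both have smaller powers of $d$. Orders above $3/2$ are classical for sufficiently smooth coefficients \cite{kp}. Theorems~\ref{th:c} and~\ref{th:low} give the exact order that each degree of smoothness allows.

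\begin{table}[t]
\centering\small
\caption{Strong error at the grid points with $n$ NFEs. Powers of $d$ are shown only where they are tracked.}\label{tab}
\begin{tabular}{lll}
\toprule
Solver & Hypothesis on the drift & Error\\
\midrule
SEEDS-1 \cite{seeds} & Assumption~\ref{ass} & $O(n^{-1})$\\
Runge--Kutta \cite{pfarr} & Lipschitz It\^o--Taylor coefficients & $O(n^{-3/2})$\\
Runge--Kutta \cite{yang} & Langevin, Lipschitz second derivative & $O(d^{3/2}n^{-3/2})$\\
\midrule
R-SEEDS & Assumption~\ref{ass} & $o(n^{-1})$\\
R-SEEDS & Assumption~\ref{ass}, Lipschitz Jacobian & $O(d\,n^{-3/2})$\\
R-SEEDS & exact Lipschitz score & $O(\sqrt d\,n^{-3/2})$\\
C-SEEDS & $\cF^\nu(L)$, any $\nu\ge1$ & $O(R_n)$, optimal\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds of \cite{cc,ellinger,morkisz} limit the information that a solver has about the Brownian path. Ours limit only the NFEs. Closest in spirit is the bound of Cao, Lu and Wang \cite{cao} for underdamped Langevin dynamics. Approximation in distribution is a different problem, where much faster rates are possible \cite{chen} and where other lower bounds apply \cite{xun}. It does not require following the path driven by a given noise.

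Finally, a sharper analysis of SEEDS could not give our rates. The next statement is the argument of Clark and Cameron \cite{cc} in the present setting; see \cite{jiao} for a related result on SDE-DPM-Solver++.

\begin{proposition}\label{pr:cc}
Let $F(x,t)=\bar\sigma_tx$, the exact predictor of standard Gaussian data. Any function of $\x_1$ and of the values of $W$ at $n\ge1$ fixed times is at $L^2$ distance at least $c\sqrt d/n$ from $\x_\varepsilon$. This applies to SEEDS-$k$, $k=1,2,3$, with $n=kM$.
\end{proposition}

\section{Conclusions}

We have determined how the strong error of diffusion SDE solvers can decay with the number of NFEs, for every dimension and every smoothness $\nu\ge1$. Under the Lipschitz hypothesis of SEEDS, the $O(h)$ bound can always be improved: by a power of $h$ when $d=1$, by a logarithmic factor when $d=2$, and to $o(h)$ when $d\ge3$. For exact scores, a Lipschitz bound already gives order $3/2$ with a factor $\sqrt d$.

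\textbf{Limitations.} This work is theoretical, and we make no claim about image quality. As in \cite{seeds}, the constants grow exponentially with $L$ and depend on $\varepsilon$. The constants of C-SEEDS also depend on $d$. That solver performs $O(\delta^{-2\nu})$ substeps, which can be many more than its NFEs. R-SEEDS is the solver intended for high dimension.

\appendix

\section{Discussion}

\paragraph{Why does the dimension enter the rate?} During one slab, a Brownian path makes about $1/\delta$ moves between neighboring cubes. A random walk with $k$ steps visits about $\sqrt k$ sites if $d=1$, about $k/\log k$ if $d=2$, and about $k$ if $d\ge3$ \cite{de}. This explains \eqref{eq:m}: in low dimension the path returns to cells where the network has already been evaluated.

\paragraph{Do the proofs rely on the convergence theorem for SEEDS?} No. The proof in \cite[App.~C]{seeds} bounds the mean-square distance between the continuous and the piecewise constant interpolants of the scheme by $Ch^2$. That step leaves out the Wiener integral over the current step, whose mean square is of order $h$. We therefore use no estimate from that proof.

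\section{Derivation of the Solvers}

\subsection{Proof of Proposition \ref{pr:clock}}

The product rule gives
\[
\dd(\x_t/\alpha_t)=\sigma_t^{-1}F(\x_t,t)\,\dd[\sigma_t^2]+(\dd[\sigma_t^2]/\dd t)^{1/2}\,\dd\bar\omega_t .
\]
In the clock $u$, the integral of the last term is a continuous centered Gaussian process with independent increments and covariance $uI_d$. Call it $W$. Since $\dd[\sigma_t^2]=-\dd u$, we obtain \eqref{eq:Y}.

On $[\varepsilon,1]$ the function $\sigma_t^2$ is positive and has a positive derivative. So $t$, $\alpha_t^{\pm1}$ and $\sigma_t^{\pm1}$ are smooth functions of $u\in[0,T]$, and $u$ is a smooth function of $t$. The inequalities with constant $K$ now follow from the triangle inequality.

Let $\Psi(u,y)=(\alpha_ty,t)$. By the chain rule, a derivative of $b$ of order $j\le r$ is a finite sum of terms $P\cdot(\partial F)\circ\Psi$. Here $\partial F$ is a derivative of order at most $j$, and $P$ is a polynomial in $y$ of degree at most $j$ with coefficients smooth in $u$. On $\{|y|\le R\}$, the sup norm and the Lipschitz constant of $P$ are at most $C(1+R)^r$, and $\Psi$ is $C(1+R)$-Lipschitz. Passing from $F$ to $b$ therefore multiplies the H\"older norm on cylinders by at most $C(1+R)^{r+1}$. This proves item 1; for $\nu=1$, note that Assumption~\ref{ass} bounds the norm of $F$ by $CL(1+R)$. The same argument with $\Psi^{-1}$ proves item 2. \qed

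\subsection{Proof of Proposition \ref{pr:nodes}}

We have $w_1^3>0.07>(\sqrt3-\frac32)^2$ and $U\le1$, so $q$ is real. Also $w_1^3+w_2^3=1-3w_1w_2=2-\sqrt3$, so that $2w_2p=(w_1^3+w_2^3)U$. Hence
\[
p^2+q^2=w_1^3U,\qquad (w_2-p)^2+q^2=w_2^2(1-w_2U).
\]
Given $U$, the node $A_i$ thus has law $\mathcal N(0,\tau_iI_d)$. The time $\tau_1$ is uniform on $[0,w_1\Delta_k]$, and $\tau_2$ is uniform on $[w_1\Delta_k,\Delta_k]$. The weights are the relative lengths of these intervals, which proves item 1. Item 2 follows from $w_1+w_2=1$, $w_1A_1+w_2A_2=\sqrt{\Delta_k/3}\,\xi$ and \eqref{eq:xi}. \qed

\subsection{Proof of Proposition \ref{pr:cc}}

Put $v=1+\sigma_1^2>T$. Then $b(u,y)=-y/(v-u)$, and
\[
Y_T=\varphi(0)Y_0+\int_0^T\varphi(s)\,\dd W_s,\qquad \varphi(s)=\frac{v-T}{v-s},\qquad \varphi'\ge c>0.
\]
Reveal $W_T$ as well. The observation times cut $[0,T]$ into at most $n+1$ intervals $I$, on which $W$ is conditionally a family of independent Brownian bridges. If $\bar\varphi_I$ is the mean of $\varphi$ on $I$, the total conditional variance of $Y_T$ is
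\[
d\sum_I\int_I(\varphi-\bar\varphi_I)^2\ge\frac{dc^2}{12}\sum_I|I|^3\ge\frac{dc^2T^3}{12(n+1)^2}.
\]
The Gaussian variables of SEEDS are normalized integrals $\int e^{-\lambda}\dd\bar\omega_\lambda$ between fixed stage times, that is, normalized increments of $W$. \qed

\section{Proofs of the Upper Bounds}

\subsection{Preliminaries}

Put $\Lambda=1+|Y_0|+\sup_{u\le T}|W_u|$. For Gaussian $\x_1$ it has all moments, and $\|\Lambda\|\le C\sqrt d$. Under Assumption~\ref{ass}, Gr\"onwall's lemma gives
\begin{equation}\label{eq:growth}
1+\sup_{u\le T}|Y_u|\le C\Lambda .
\end{equation}
For a path $X$ on $[0,T]$, let $\osc_\Delta X=\sup_{|s-u|\le\Delta}|X_s-X_u|$. The $L^2$ form of L\'evy's modulus of continuity (see \cite{fn}), applied to each coordinate, gives
\begin{equation}\label{eq:levy}
\|\osc_\Delta W\|\le C\sqrt{d\,\Delta\log(2T/\Delta)},\qquad 0<\Delta\le T.
\end{equation}
We also use the Marcinkiewicz--Zygmund inequality: for independent centered $X_1,\dots,X_k$ and $p\ge2$, one has $\|\sum_iX_i\|_p\le C_p\sqrt k\max_i\|X_i\|_p$.

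\subsection{A general error bound for R-SEEDS}

Here and in the next two subsections, put $\Delta=2\sigma_1^2h$. Then $\Delta_k\le\sigma_{t_k}^2(1-e^{-2h})\le\Delta$. We choose $h_0\le\frac12$ so that $K\Delta\le\frac12$ and $\Delta\le T$.

\begin{proposition}\label{pr:master}
Let $b$ be Borel and $K$-Lipschitz in $y$. Let $Y_u=Y_0+\int_0^uB_s\,\dd s+W_u$, where $B$ is continuous and adapted to the filtration $(\mathcal F_u)$ of $(Y_0,W)$. Suppose that, for all $s,u$,
\[
\|B_s-B_u\|\le H|s-u|^{1/2},\qquad\|b(u,Y_u)-B_u\|\le\eta_0 .
\]
For bounded $\mathcal F_{u_k}$-measurable matrices $J_k$, set
\[
\Omega^2=\sum_k\Delta_k\int_{I_k}\|B_s-B_{u_k}-J_k(W_s-W_{u_k})\|^2\,\dd s,\qquad \eta=\eta_0+KH\Delta^{3/2}.
\]
Then Algorithm~\ref{alg:r}, run with $b$ from $Y_0$, satisfies
\begin{gather}
\big\|\max_k|Z_k-Y_{u_k}|\big\|\le e^{2KT}(4\Omega+10T\eta),\label{eq:grid}\\
\sup_u|Z_u-Y_u|\le\max_k|Z_k-Y_{u_k}|+\Delta\osc_\Delta B.\label{eq:off}
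\end{gather}
\end{proposition}

\begin{proof}
Let $e_k=Z_k-Y_{u_k}$ and $a_k=\|\max_{j\le k}|e_j|\|$, and let $\bar B_k$ be the mean of $B$ on $I_k$. Let $\mathcal G_k$ be generated by $\mathcal F_{u_k}$ and the variables $U,\zeta$ of the steps before $k$. Proposition~\ref{pr:nodes} applies conditionally on $\mathcal G_k$. So, for a $\mathcal G_k$-measurable random function $\phi$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\max\big(\|Q_k\phi\|^2,\|\bar Q_k\phi\|^2\big)\le\E\,\bar Q_k|\phi|^2 .
\end{equation}
Define $\phi_k(s,v)=b(u_k+s,Y_{u_k}+sB_{u_k}+v)$. For $v=W_{u_k+s}-W_{u_k}$, the space argument differs from $Y_{u_k+s}$ by $\int_0^s(B_{u_k+s'}-B_{u_k})\dd s'$. Therefore
\begin{equation}\label{eq:phi}
\|\phi_k(s,W_{u_k+s}-W_{u_k})-B_{u_k+s}\|\le\eta,\qquad 0\le s\le\Delta_k .
\end{equation}
With $D_k=\Delta_k(Q_k\phi_k-\bar Q_k\phi_k)$, the error obeys
\begin{equation}\label{eq:rec}
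e_{k+1}=e_k+D_k+\Delta_k(G_k-Q_k\phi_k)+\Delta_k(\bar Q_k\phi_k-\bar B_k).
\end{equation}
By \eqref{eq:phi}, the last term has norm at most $\Delta_k\eta$.

\emph{The quadrature error.} The variable $D_k$ is $\mathcal G_{k+1}$-measurable, and $\E[D_k\mid\mathcal G_k]=0$ by item 1 of Proposition~\ref{pr:nodes}. By item 2, it does not change when $B_{u_k}+J_kv$ is subtracted from $\phi_k(s,v)$. From \eqref{eq:jensen} and \eqref{eq:phi},
\[
\|D_k\|\le2\Delta_k\eta+2\Big(\Delta_k\int_{I_k}\|B_s-B_{u_k}-J_k(W_s-W_{u_k})\|^2\dd s\Big)^{1/2}.
\]
Doob's inequality gives $\|\max_j|\sum_{k<j}D_k|\|\le2(\sum_k\|D_k\|^2)^{1/2}\le4T\eta+4\Omega$.

\emph{The predictor.} Let $\pi_k=\|G_{k-1}-B_{u_k}\|$, so that $\pi_0\le\eta$. The weights are positive, so $\|G_k-Q_k\phi_k\|\le Ka_k+K\Delta\pi_k$. By \eqref{eq:jensen} and \eqref{eq:phi}, $\|Q_k\phi_k-B_{u_k}\|\le\eta+H\sqrt\Delta$. Thus
\[
\pi_{k+1}\le\tfrac12\pi_k+Ka_k+\eta+2H\sqrt\Delta .
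\]
Since $a_k$ is nondecreasing, induction gives $\pi_k\le2(Ka_k+\eta+2H\sqrt\Delta)$. It follows that $\|G_k-Q_k\phi_k\|\le2Ka_k+5\eta$.

Summing \eqref{eq:rec} yields $a_j\le2K\sum_{k<j}\Delta_ka_k+4\Omega+10T\eta$, and the discrete Gr\"onwall lemma proves \eqref{eq:grid}. For $u\in I_k$, the difference $Z_u-Y_u$ is a convex combination of $e_k$ and $e_{k+1}$, plus $\int_{u_k}^u(\bar B_k-B_s)\dd s$. This proves \eqref{eq:off}.
\end{proof}

\subsection{Proof of Theorem \ref{th:r}}

We write $C_d$ for constants that may also depend on $d$.

\begin{lemma}\label{le:density}
For every $u\in[0,T]$, the law of $Y_u$ has a density bounded by $C_d(1+|y|)^{-d-1}$.
\end{lemma}

\begin{proof}
Fix $W$. Then $Y-W$ solves an ODE with a $K$-Lipschitz field, so the map $\Phi:Y_0\mapsto Y_u$ is a bijection, and both $\Phi$ and $\Phi^{-1}$ are $e^{KT}$-Lipschitz. The Gaussian density of $Y_0$ is at most $C_d(1+|\cdot|)^{-d-1}$. Hence the conditional density of $Y_u$ at $y$ is at most $C_de^{dKT}(1+|\Phi^{-1}y|)^{-d-1}$. By \eqref{eq:growth}, $1+|y|\le C(1+|\Phi^{-1}y|)(1+\sup|W|)$. Insert this and average over $W$.
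\end{proof}

Apply Proposition~\ref{pr:master} with $B_u=b(u,Y_u)$ and $\eta_0=0$. By \eqref{eq:growth},
\[
|B_s-B_u|\le C\Lambda|s-u|+K|W_s-W_u| .
\]
So we may take $H=C\sqrt d$. By \eqref{eq:levy}, the last term of \eqref{eq:off} has norm at most $C\sqrt{d\log(1/h)}\,h^{3/2}$. It remains to bound $\Omega$.

Let $\nabla b$ be the Jacobian in $y$ where it exists, and zero elsewhere. For $\xi\sim\mathcal N(0,I_d)$, define
\[
\Theta_\Delta(u,y)=\sup_{0<s\le\Delta}\frac1s\,\E\big|b(u,y+\sqrt s\,\xi)-b(u,y)-\sqrt s\,\nabla b(u,y)\xi\big|^2\le4K^2d .
\]
Choose $v_k\in I_k$ such that $\E\Theta_\Delta(v_k,Y_{u_k})$ is at most the mean of $u\mapsto\E\Theta_\Delta(u,Y_{u_k})$ on $I_k$. Set $J_k=\nabla b(v_k,Y_{u_k})$. For $s\in I_k$, the increment $B_s-B_{u_k}$ differs by at most $C\Lambda\Delta$ from
\[
b(v_k,Y_{u_k}+W_s-W_{u_k})-b(v_k,Y_{u_k}).
\]
Since $W_s-W_{u_k}$ is independent of $Y_{u_k}$, we get
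\begin{equation}\label{eq:Omega}
\Omega^2\le2\Delta^2S_\Delta+Cd\Delta^3,\qquad S_\Delta=\sum_k\int_{I_k}\E\Theta_\Delta(u,Y_{u_k})\,\dd u .
\end{equation}
The bound $S_\Delta\le4K^2dT$ gives $\mathcal E_h^\infty\le C\sqrt d\,h$. By Lemma~\ref{le:density},
\begin{equation}\label{eq:S}
S_\Delta\le C_d\int_0^T\!\!\int_{\R^d}\Theta_\Delta(u,y)(1+|y|)^{-d-1}\dd y\,\dd u .
\end{equation}
At each point where $b(u,\cdot)$ is differentiable, $\Theta_\Delta(u,y)\to0$ by dominated convergence. By Rademacher's theorem this holds for almost every $(u,y)$. Dominated convergence in \eqref{eq:S} gives $S_\Delta\to0$, uniformly over grids. Hence $\mathcal E_h^\infty=o(h)$.

For item 1, let $\varrho(u,y)$ be the distance from $y$ to the $N_0$ hyperplanes associated with $b(u,\cdot)$. The remainder in $\Theta_\Delta$ vanishes when $\sqrt s|\xi|<\varrho$, so
\[
\Theta_\Delta(u,y)\le4K^2\,\E\big[|\xi|^2\mathbf 1\{\varrho(u,y)\le\sqrt\Delta|\xi|\}\big].
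\]
The integral of $(1+|y|)^{-d-1}$ over the $w$-neighborhood of any hyperplane is at most $C_dw$. So \eqref{eq:S} gives $S_\Delta\le C_dN_0\sqrt\Delta$, and $\Omega=O(\Delta^{5/4})$.

For item 2, the remainder is at most $C|\sqrt s\,\xi|^{1+\gamma}$, and $\E|\xi|^{2+2\gamma}\le(\E|\xi|^4)^{(1+\gamma)/2}\le3d^{1+\gamma}$. Thus $S_\Delta\le Cd^{1+\gamma}\Delta^\gamma$, and \eqref{eq:Omega} concludes. \qed

\subsection{Proof of Theorem \ref{th:score}}

Let $b$ and $b^*$ correspond to $F$ and $F^*$, and let $Y$ solve \eqref{eq:Y} with $b^*$. Put $q_u=p_{\rm data}*\mathcal N(0,(\sigma_1^2-u)I_d)$. This density is smooth and positive on $[0,T]\times\R^d$, and $b^*=\nabla\log q_u$. It satisfies $\partial_uq_u=-\frac12\sum_i\partial_i^2q_u$, so
\[
\partial_u\log q_u+\tfrac12|\nabla\log q_u|^2+\tfrac12\textstyle\sum_i\partial_i^2\log q_u=0 .
\]
Let $\mathcal L=\partial_u+b^*\cdot\nabla+\frac12\sum_i\partial_i^2$. Differentiating once and then twice in $y$ gives
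\[
\mathcal Lb^*=0,\qquad\mathcal L(\nabla b^*)=-(\nabla b^*)^2 .
\]
Set $B_u=b^*(u,Y_u)$ and $\Gamma_u=\nabla b^*(u,Y_u)$. By It\^o's formula, $\dd B_u=\Gamma_u\dd W_u$, and
\[
V_u=\Gamma_u-\Gamma_0+\int_0^u\Gamma_s^2\,\dd s
\]
is a local martingale. These identities are familiar from stochastic localization \cite{eldan,benton}. Since $|\Gamma_u|_{\rm op}\le K$, the Frobenius norm satisfies $|V_u|_F\le(2K+K^2T)\sqrt d$. So $V$ is a bounded martingale, and orthogonality of its increments gives
\begin{equation}\label{eq:V}
\sum_k\E|V_{u_{k+1}}-V_{u_k}|_F^2=\E|V_T|_F^2\le(2K+K^2T)^2d .
\end{equation}
This estimate replaces a bound on second derivatives.

Apply Proposition~\ref{pr:master} with $H=K\sqrt d$, $\eta_0=e_{\rm sc}/\sigma_\varepsilon$ and $J_k=\Gamma_{u_k}$. For $s\in I_k$, It\^o's isometry gives
\begin{align*}
\|B_s-B_{u_k}-J_k(W_s-W_{u_k})\|^2&=\int_{u_k}^s\E|\Gamma_v-\Gamma_{u_k}|_F^2\,\dd v\\
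&\le2\Delta\big(\E|V_{u_{k+1}}-V_{u_k}|_F^2+K^4d\Delta_k^2\big).
\end{align*}
With \eqref{eq:V} and $\sum_k\Delta_k^2\le T^2$, we obtain $\Omega^2\le Cd\Delta^3$. Now \eqref{eq:grid} bounds $\mathcal E_h$.

Each coordinate of $B-B_0$ is a continuous martingale whose quadratic variation grows at rate at most $K^2$. By the Dambis--Dubins--Schwarz theorem it is a Brownian motion run with a $K^2$-Lipschitz clock. Hence $B$ satisfies \eqref{eq:levy} with another constant, and \eqref{eq:off} bounds $\mathcal E_h^\infty$. \qed

\subsection{Proof of Theorem \ref{th:c}}

From now on, constants may depend on $d$ and $\nu$. We take $\delta$ small, so that $\delta^2\le m(\delta)\le\delta^{3/2}$, and recall that $\Delta\le Tm(\delta)$. In Steps 1 to 3 we run Algorithm~\ref{alg:c} without a budget.

\emph{Step 1: pathwise bounds.} Interpolation on a cell is bounded in the sup norm, uniformly in $\delta$, and reproduces the Taylor polynomial of degree $r$. By Proposition~\ref{pr:clock},
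\begin{equation}\label{eq:interp}
|\tilde b(u,y)|\le C(1+|y|),\qquad|b(u,y)-\tilde b(u,y)|\le C\delta^\nu(1+|y|)^{2r+2}.
\end{equation}
Thus $z_k=1+\sup_{s<u_{k+1}}|Z_s|$ is finite and satisfies $z_k\le\Lambda+C\Delta\sum_{j\le k}z_j$. For $C\Delta\le\frac12$, the discrete Gr\"onwall lemma gives $1+\sup_{s\le T}|Z_s|\le C\Lambda$. Consequently,
\begin{equation}\label{eq:ZW}
|(Z_s-W_s)-(Z_u-W_u)|\le C\Lambda(|s-u|+\Delta).
\end{equation}

\emph{Step 2: the error.} Let $\rho_s=b(s,Z_s)-\tilde b(\kappa(s),Z_{\kappa(s)})$. A substep has length at most $\delta^{2\nu}$, and $Z$ does not jump inside it. So \eqref{eq:interp} and the Lipschitz bounds on $b$ give
\[
|\rho_s|\le C\delta^\nu\Lambda^{2r+2}+C\Lambda\delta^{2\nu}+K|W_s-W_{\kappa(s)}|,\qquad\text{hence}\quad\|\rho_s\|\le C\delta^\nu .
\]
Put $D_j=\Delta\rho_{\tau_j}-\int_{I_j}\rho_s\dd s$. For $u\in I_k$, and for $u=T$ with $k=M$,
\[
Z_u=Y_0+\int_0^ub(s,Z_s)\,\dd s+W_u+E_u,\qquad E_u=\sum_{j<k}D_j-\int_{u_k}^u\rho_s\,\dd s .
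\]
On $I_j$ the process $\rho$ is determined by $(Y_0,W,\tau_0,\dots,\tau_{j-1})$. Hence the $D_j$ are martingale differences, and $\|D_j\|^2\le\Delta\int_{I_j}\|\rho_s\|^2\dd s$. Also $\max_k(\int_{I_k}|\rho_s|\dd s)^2\le\Delta\int_0^T|\rho_s|^2\dd s$. Gr\"onwall's lemma and Doob's inequality give
\begin{equation}\label{eq:cerr}
\big\|\sup_u|Z_u-Y_u|\big\|\le e^{KT}\big\|\sup_u|E_u|\big\|\le3e^{KT}\Big(\Delta\int_0^T\|\rho_s\|^2\dd s\Big)^{1/2}\le C\delta^\nu\sqrt{m(\delta)} .
\end{equation}

\emph{Step 3: the number of cells.} We cut the slabs into at most $C\delta^{-3/2}$ blocks of equal length. To block $i$ we attach a variable $N_i$ depending only on the increments of $W$ in that block, so that the $N_i$ are independent. We check that
\begin{equation}\label{eq:Ni}
\|N_i\|_p\le C_p\delta^{-1/2}\quad(p\ge1),\qquad\sum_i\E N_i\le C/m(\delta),
\end{equation}
and that $Z$ meets at most $CN_i$ cubes during block $i$ on the event $\{\Lambda\le\delta^{-1/2}\}$.

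For $d=1$, the blocks are the $T/\delta$ slabs. Let $N_i=\delta^{-1/2}+\delta^{-1}(\max W-\min W)$, with extrema taken over the block. Brownian scaling gives \eqref{eq:Ni}. By \eqref{eq:ZW}, on the event above $Z-W$ varies by at most $C\delta^{1/2}$ in a block. So $Z$ stays in an interval of length $C\delta N_i$.

For $d\ge2$, cut each slab into $\lceil\delta^{-1/2}\rceil$ blocks, of length $l\in[\frac12\delta^{3/2},\delta^{3/2}]$. Let $N_i$ be the number of closed cubes met by $W_s-W_{s_i}$ during block $i$, where $s_i$ is its left end. On the event above, $Z-W$ varies by at most $C\delta$ in a block, so $Z$ meets at most $CN_i$ cubes. During a time $\delta^2$, a Brownian path meets at most $(2+\mathrm{diam}/\delta)^d$ cubes, where $\mathrm{diam}$ is its diameter. By scaling, this number has all moments bounded uniformly in $\delta$. Hence $\|N_i\|_p\le C_p\lceil l/\delta^2\rceil$, which proves \eqref{eq:Ni} for $d\ge3$ and its first half for $d=2$.

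Let $d=2$. Started at any point of a closed cube, Brownian motion lies in that cube at time $s\ge\delta^2$ with probability at least $c\delta^2/s$. Its expected time in the cube up to time $l$ is thus at least $c\delta^2\log(l/\delta^2)\ge c'\delta^2\log(1/\delta)$. Apply the strong Markov property at the hitting time of each cube, and sum over the cubes. The total time spent in all cubes up to time $2l$ is $2l$, so
\[
c'\delta^2\log(1/\delta)\,\E N_i\le2l .
\]
Summing over the $T/l$ blocks completes the proof of \eqref{eq:Ni}.

In all dimensions, the Marcinkiewicz--Zygmund inequality gives $\|\sum_i(N_i-\E N_i)\|_p\le C_p\delta^{-5/4}$. As $1/m(\delta)\ge\delta^{-3/2}$, Markov's inequality shows that the event
\[
\mathcal B=\{\Lambda>\delta^{-1/2}\}\cup\Big\{\sum_i(N_i-\E N_i)>1/m(\delta)\Big\}
\]
has probability $O(\delta^p)$ for every $p$. Outside $\mathcal B$, the algorithm visits at most $C/m(\delta)$ cells and makes $M$ corrections. It therefore uses at most $C_0/m(\delta)$ NFEs, where $C_0$ is the same for all $F\in\cF^\nu(L)$.

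\emph{Step 4: the budget.} Take $\delta=T/N$, with $N$ the largest integer such that $C_0/m(\delta)\le n$. Then $m(\delta)\asymp1/n$. The budget can be exceeded only on $\mathcal B$, and the error of the zero path is at most $C\Lambda$. This adds at most $C\|\Lambda\|_4\Pp(\mathcal B)^{1/4}\le C\delta^{\nu+1}$ to \eqref{eq:cerr}. The total is at most $C\delta^\nu\sqrt{m(\delta)}\le CR_n$. \qed

\section{Proof of the Lower Bounds}

We use bumps with random signs, as Bakhvalov did for integration \cite{bakhvalov}. The solver knows the path and can spend its evaluations on the cells where the path stays longest. A third-moment bound on occupation times shows that this does not change the rate. We work in the variables of \eqref{eq:Y} and write $|\cdot|_\nu=|\cdot|_{\nu,[0,T]\times\R^d}$.

\begin{proposition}\label{pr:low}
Let $0\le S<S'\le T$ and $a>0$. There are $c,n_0>0$, depending only on $S'-S$, $a$, $d$, $\nu$ and $T$, with the following property. Let $b_0$ be a bounded Lipschitz drift that vanishes for $u\ge S$. For each $n\ge n_0$ and each $n$-NFE solver there is a drift $b_1$, vanishing for $u\notin(S,S')$ and with $|b_1|_\nu\le a$, such that the output $\hat Y$ for the drift $b_0+b_1$ satisfies $\|\hat Y-Y_T\|\ge cR_n$.
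\end{proposition}

\begin{proof}
Let $X$ solve \eqref{eq:Y} with drift $b_0$, so that $X_u=X_S+W_u-W_S$ for $u\ge S$. Fix a smooth $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^{d+1}$ and equal to $1$ on $[\frac14,\frac34]^{d+1}$. Let $\delta$ be small, and write $m=m(\delta)$. For $z=(i,j)$ with $0\le i<\lfloor(S'-S)/\delta\rfloor$ and $j\in\mathbb Z^d$, put
\[
\psi_z(u,y)=\psi\Big(\frac{u-S}\delta-i,\frac y\delta-j\Big),\qquad\ell_z=\int_S^T\psi_z(u,X_u)\,\dd u .
\]

\emph{Step 1: occupation times.} We claim that
\begin{equation}\label{eq:occ}
c_1m\le\E\sum_z\ell_z^2\le C_1m,\qquad\E\sum_z\ell_z^3\le C_1m^2 .
\end{equation}
Condition on the past at any time in the slab of $z$. The expected remaining part of $\ell_z$ is at most
\[
\int_0^\delta\min(1,\delta^ds^{-d/2})\,\dd s\le Cm .
\]
Write $\ell_z^k$ as $k!$ times an integral over ordered times, and use the Markov property $k-1$ times, as in Kac's moment formula. This gives $\E\ell_z^k\le k!(Cm)^{k-1}\E\ell_z$. Since $\sum_z\ell_z\le T$, both upper bounds follow.

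For the lower bound, call $\delta(j+[\frac14,\frac34]^d)$ a core. Let $u\in S+\delta(i+[\frac14,\frac12])$. Given $X_S$, the coordinates of $X_u/\delta$ are independent Gaussians of variance at least $1/(4\delta)\ge1$. Their fractional parts have densities bounded below by an absolute constant, so $X_u$ lies in some core with probability at least $c$. From there, $X_{u+s}$ lies in the same core with probability at least $c\delta^ds^{-d/2}$ for $s\ge\delta^2$. If also $s\le\delta/4$, the corresponding $\psi_z$ equals $1$ at both times. Such times $u$ have total length at least $(S'-S)/8$, so
\[
\E\sum_z\ell_z^2\ge c(S'-S)\int_{\delta^2}^{\delta/4}\delta^ds^{-d/2}\dd s\ge c_1m .
\]

\emph{Step 2: linearization.} Let $\chi_z$ be independent uniform signs, independent of the input of the solver. Until the end of the proof, expectations include these signs. For a unit vector $\mathbf e$ and $a'>0$, put
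\[
b_1=a'\delta^\nu\sum_z\chi_z\psi_z\,\mathbf e .
\]
The supports are disjoint, so derivatives of $b_1$ of order $k\le r+1$ are bounded by $Ca'\delta^{\nu-k}$. Hence $|b_1|_\nu$ and the Lipschitz constant of $b_1$ are at most $C_2a'$. Let $Y$ solve \eqref{eq:Y} with $b_0+b_1$, and put $P_u=\int_S^ub_1(s,X_s)\dd s$. The signs are orthogonal and $\psi_z\ge0$, so
\[
\|P_u\|\le\|P_T\|\le a'\delta^\nu\sqrt{C_1m} .
\]
For $u\ge S$ we have $Y_u-X_u-P_u=\int_S^u[b_1(s,Y_s)-b_1(s,X_s)]\dd s$. Its norm is at most $C_2a'\int_S^u(\|Y_s-X_s-P_s\|+\|P_T\|)\dd s$. By Gr\"onwall's lemma,
\begin{equation}\label{eq:lin}
\|Y_T-X_T-P_T\|\le(e^{C_2a'T}-1)\,a'\delta^\nu\sqrt{C_1m}.
\end{equation}

\emph{Step 3: unobserved signs.} Each query lies in the support of at most one $\psi_z$. Reveal the corresponding sign, and let $\mathcal Z$ be the set of revealed indices, which has at most $n$ elements. Condition on the input and on the revealed indices and signs. Then $\hat Y$, $X_T$ and all the $\ell_z$ are determined. By induction on the queries, the remaining signs are still independent and uniform. Since $P_T=a'\delta^\nu\sum_z\chi_z\ell_z\mathbf e$,
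\[
\|\hat Y-X_T-P_T\|^2\ge(a'\delta^\nu)^2\,\E\sum_{z\notin\mathcal Z}\ell_z^2 .
\]
By H\"older's and Jensen's inequalities and \eqref{eq:occ},
\[
\E\sum_{z\in\mathcal Z}\ell_z^2\le n^{1/3}\Big(\E\sum_z\ell_z^3\Big)^{2/3}\le C_1^{2/3}(nm)^{1/3}m .
\]
For large $n$, choose $\delta$ so that $C_1^{2/3}(nm)^{1/3}=c_1/2$. Then $m\asymp1/n$ and
\[
\|\hat Y-X_T-P_T\|\ge a'\delta^\nu\sqrt{c_1m/2}.
\]
Choose $a'\le a/C_2$, independently of $n$, with $(e^{C_2a'T}-1)\sqrt{C_1}\le\frac12\sqrt{c_1/2}$. By \eqref{eq:lin},
\[
\|\hat Y-Y_T\|\ge\tfrac12a'\delta^\nu\sqrt{c_1m/2}\ge cR_n .
\]
The squared norm on the left is an average over the signs, so some fixed choice of signs satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
By Proposition~\ref{pr:clock}, there is $a>0$ such that $|b|_\nu\le a$ implies $F\in\cF^\nu(L)$. Item 1 is Proposition~\ref{pr:low} with $S=0$, $S'=T$ and $b_0=0$.

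For item 2 we place perturbations in disjoint time windows. Start with $S_1=0$ and $b^{(0)}=0$. Suppose $S_j<T$ is given and $b^{(j-1)}$ vanishes for $u\ge S_j$. Pick $S_j'\in(S_j,T)$, and let $c_j$ be the constant of Proposition~\ref{pr:low} for the window $(S_j,S'_j)$ and the norm bound $2^{-j}a$. Choose $n_j\ge j$ large enough for that proposition to apply and for $j\omega_{n_j}\le c_j/4$ to hold. We obtain $b_j$ such that the $n_j$-th solver has error at least $c_jR_{n_j}$ for the drift $b^{(j)}=b^{(j-1)}+b_j$. Write $\hat Y^{(j)}$ and $Y^{(j)}$ for its output and for the solution with this drift.

Let $\mathcal A(S)$ be the event that this run makes no query at a time in $(S,T)$. There are finitely many queries, so $\mathcal A(S)$ increases to the whole space as $S\uparrow T$. By monotone convergence we can choose $S_{j+1}\in(S_j',T)$ with
\[
\big\|\mathbf 1_{\mathcal A(S_{j+1})}(\hat Y^{(j)}-Y_T^{(j)})\big\|\ge\tfrac12c_jR_{n_j},\qquad a(T-S_{j+1})\le\tfrac14c_jR_{n_j}.
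\]

The sum $b=\sum_jb_j$ satisfies $|b|_\nu\le a$, and agrees with $b^{(j)}$ at all times outside $(S_{j+1},T)$. On $\mathcal A(S_{j+1})$, the $n_j$-th solver therefore gives the same output for $b$ as for $b^{(j)}$. The two solutions agree up to time $S_{j+1}$. After that time $b^{(j)}=0$ and $|b|\le a$, so their end values differ by at most $a(T-S_{j+1})$. The error for $b$ is thus at least $\frac14c_jR_{n_j}\ge j\,\omega_{n_j}R_{n_j}$ for every $j$. Multiplying by $\alpha_\varepsilon$ returns to the variable $\x$ and completes the proof.
\end{proof}

\end{document}
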